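# Averaged SGD for Heavy-Tailed Logistic Regression: Four Limit Laws and a Sharp Threshold for Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logistic regression with infinite-variance covariates serves as a test case for heavy-tailed stochastic gradient descent (SGD). In a well-specified model, however, the gradient can have finite variance at the true parameter and infinite variance arbitrarily close to it. Neither the Gaussian nor the stable theory of SGD then applies. We determine the limit laws for smooth power-law covariate densities of index $\alpha\in(1,2)$ and every learning rate $cn^{-\rho}$ with $\rho\in(0,1)$. The final iterate is always asymptotically Gaussian. The Polyak–Ruppert average has four phases, with Gaussian, $\alpha$-stable, $\alpha/2$-stable and deterministic limits, and we also identify the limit on every phase boundary. The average can be less accurate than the final iterate, and it can diverge. The self-normalized subsampling region of Blanchet, Glynn and Yang has asymptotically exact coverage when $\rho>\max\{1/2,2/(2\alpha+1)\}$. Below this threshold its coverage tends to zero.

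**Keywords:** infinite variance; logistic regression; Polyak–Ruppert averaging; statistical inference

## 1 Introduction

In logistic regression, one observes i.i.d. pairs $\xi_n=(X_n,Y_n)\in\mathbb R^d\times\{0,1\}$ with
$$\mathbb P(Y=1\mid X)=\sigma(X^\top\theta^*),\qquad \sigma(t)=(1+e^{-t})^{-1}.$$
The parameter $\theta^*$ minimizes $\ell(\theta)=\mathbb E\log(1+e^{(1-2Y)X^\top\theta})$. From a fixed starting point $\theta_0$, SGD computes
$$\theta_n=\theta_{n-1}-\eta_n g(\theta_{n-1},\xi_n),\qquad g(\theta,\xi)=(\sigma(X^\top\theta)-Y)X,\qquad \eta_n=cn^{-\rho},$$
and reports the Polyak–Ruppert average $\bar\theta_n=n^{-1}\sum_{k=1}^n\theta_k$. Throughout, $c>0$ and $\rho\in(0,1)$.

Limit theorems for $\bar\theta_n$ usually read the answer from the law of $g(\theta^*,\xi)$. Finite variance gives a Gaussian limit (Polyak and Juditsky, 1992). A regularly varying tail of index $\alpha\in(1,2)$ gives an $\alpha$-stable limit (Wang et al., 2021; Blanchet et al., 2026). Blanchet et al. (2026) construct a confidence region that adapts to both cases, and they test it on logistic regression with infinite-variance covariates.

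We ask what the limit law is in that model, and whether the region is valid there. Two difficulties place the question outside the existing theory.

(a) At $\theta^*$, a large covariate is almost always classified correctly and produces almost no gradient. At a nearby $\theta$, large covariates between the two decision boundaries are misclassified. The strength of the heavy tail therefore depends on the current error of the algorithm.

(b) The loss grows only linearly. After a large step, the iterate returns at bounded speed along a nonlinear path, and the whole path enters the average.

Our contributions are as follows.

(a) For smooth power-law densities, including the multivariate Student laws, we find the rate and limit law of $\bar\theta_n$ on the whole square $(\alpha,\rho)\in(1,2)\times(0,1)$. Four phases meet at $(3/2,1/2)$. Two have non-Gaussian stable limits, although the final iterate is asymptotically Gaussian and $g(\theta^*,\xi)$ has finite variance.

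(b) We find the learning-rate threshold at which self-normalized subsampling passes from exact coverage to zero coverage. The failure occurs inside the customary range $\rho>1/2$ whenever $\alpha<3/2$.

(c) For independent Pareto coordinates, the design simulated by Blanchet et al. (2026), we prove a Gaussian limit at rate $\sqrt n$ for all $\alpha\in(1,2)$ and $\rho\in(1/2,1)$.

### 1.1 Related literature

The closest work is Blanchet et al. (2024, Section 5.2). They compute the tail measure of the logistic gradient at a fixed parameter. They note that it depends on that parameter and can vanish when $d=1$. Tsai et al. (2022) observe experimentally that logistic gradients can be lighter-tailed than the covariates. Guarantees for averaged logistic SGD are available for bounded covariates (Bach, 2014) and, with clipping, under finite second moments (Das et al., 2024).

Recent extensions of the stable theory cover growing mini-batches (Głowacki et al., 2026) and exact tail probabilities for constant steps (Li et al., 2026). Both assume infinite variance at the optimum. Our Lyapunov function has the form used by Li et al. (2026), but their global dissipativity condition fails for the logistic loss.

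Several ingredients have precedents. The halving of a tail index by the area of an excursion is familiar from queues (Borovkov et al., 2003). A bias proportional to the learning rate is known for light-tailed SGD (Dieuleveut et al., 2020). Our Poisson limit follows the conditional-intensity method of Durrett and Resnick (1978). The subsampling argument follows Romano and Wolf (1999) and Blanchet et al. (2026).

### 1.2 Notation

We write $|\cdot|$ for the Euclidean norm, and $\wedge$ and $\vee$ for minimum and maximum. The relation $a\lesssim b$ means $a\le Cb$ for a constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$. We set $\mathbb E[U;A]=\mathbb E[U\mathbf 1_A]$ and $1/\infty=0$. Sums over $k$ without limits run from $1$ to $n$.

## 2 Problem setup

This section states the model assumption and the limit theorems. Proofs are in Section A of the Supplementary Material.

### 2.1 Background and assumptions

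Let $d\ge2$ and $\theta^*\ne0$. The true decision boundary is $\Pi=\{y:y^\top\theta^*=0\}$.

**Assumption 1.** For some $\alpha\in(1,2)$, the covariate $X$ has a $C^1$ density $f$ such that
$$f(x)+(1+|x|)|\nabla f(x)|\lesssim(1+|x|)^{-d-\alpha}.$$
For every $y\in\Pi\setminus\{0\}$, the limit $f_\infty(y)=\lim_{a\to\infty}a^{d+\alpha}f(ay)$ exists and is positive.

Every nondegenerate multivariate Student law with $\alpha$ degrees of freedom qualifies. No symmetry is required.

**Proposition 1.** *Under Assumption 1, $H=\nabla^2\ell(\theta^*)$ is finite and positive definite, and $g(\theta^*,\xi)$ has covariance $H$. If $\theta$ is not a multiple of $\theta^*$, then $\mathbb E|g(\theta,\xi)|^2=\infty$.*

### 2.2 Limit theory for SGD iterates

**Theorem 1 (final iterate).** *Under Assumption 1,*
$$\eta_n^{-1/2}(\theta_n-\theta^*)\overset d\to G\sim N(0,I_d/2).$$

The current and true decision boundaries thus differ by an angle of order $\sqrt{\eta_n}$. The largest of $n$ covariates to fall between them has order
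$$a_n=(n\sqrt{\eta_n})^{1/\alpha},$$
and it causes a step of order $\lambda_n=\eta_na_n$. Put $\lambda=\lim_n\lambda_n$. Then $\lambda=0$ for $\rho>2/(2\alpha+1)$ and $\lambda=\infty$ for $\rho<2/(2\alpha+1)$. At equality, $\lambda_n$ is constant.

To describe the large gradients, define a measure on $\Pi\setminus\{0\}$ by
$$\nu(dy)=\frac{|y|\,\{f_\infty(y)+f_\infty(-y)\}}{2\sqrt\pi\,|\theta^*|}\,dy,$$
where $dy$ is Lebesgue measure on $\Pi$. This measure is symmetric and homogeneous of order $-\alpha$. Let $(t_j,y_j)$ be the points of a Poisson process on $(0,1)\times\Pi$ with intensity $\mu(dt,dy)=t^{-\rho/2}dt\,\nu(dy)$. Set
$$L=\lim_{\varepsilon\downarrow0}\sum_{|y_j|>\varepsilon}y_j,\qquad W=\sum_jy_jy_j^\top .$$
Then $L$ is symmetric $\alpha$-stable with Lévy measure $\nu/(1-\rho/2)$.

To describe the return from a large step, define the convex functions
$$\ell_\lambda(x)=\frac{\ell(\theta^*+\lambda x)-\ell(\theta^*)}{\lambda}\quad(0<\lambda<\infty),\qquad \ell_\infty(x)=\mathbb E\big[((1-2Y)X^\top x)_+\big].$$
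Let $x(\cdot)$ be the gradient flow $x'(u)\in-\partial\ell_\lambda(x(u))$ started at $x_0$, and put $\Psi_\lambda(x_0)=\int_0^\infty x(u)\,du$. The contribution of the large gradients has scale $h_n$ and limit $J$, where
$$
\begin{aligned}
h_n&=a_n,& J&=H^{-1}L &&\text{if }\lambda=0,\\
h_n&=\eta_na_n^2,& J&=\lim_{\varepsilon\downarrow0}\sum_{|y_j|>\varepsilon}t_j^{\rho}\,\Psi_\lambda(t_j^{-\rho}y_j)&&\text{if }\lambda\in(0,\infty].
\end{aligned}
$$
Lemma S8 shows that $J$ is well defined. The map $\Psi_\infty$ is positively homogeneous of degree two. Hence, for $\lambda=\infty$, the vector $J=\sum_jt_j^{-\rho}\Psi_\infty(y_j)$ is strictly $\alpha/2$-stable.

Finally, let $\Sigma_n=n^{-1}\sum_kg(\theta_{k-1},\xi_k)g(\theta_{k-1},\xi_k)^\top$, and define
$$\kappa_n=\max\{\sqrt n,\;n\eta_n,\;h_n\},\qquad s_n=\sqrt n\vee a_n,$$
$$(\omega_1,\omega_2,\omega_3)=\lim_n\frac{(\sqrt n,\;n\eta_n,\;h_n)}{\kappa_n},\qquad(\chi_1,\chi_2)=\lim_n\frac{(n,\;a_n^2)}{s_n^2}.$$
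These limits exist because each numerator is a constant times a power of $n$.

**Theorem 2 (Polyak–Ruppert averaging).** *Let Assumption 1 hold, and let $N\sim N(0,H^{-1})$ be independent of the Poisson process. Then*
$$\left(\frac n{\kappa_n}(\bar\theta_n-\theta^*),\ \frac n{s_n^2}\Sigma_n\right)\overset d\to\big(Z,\ \chi_1H+\chi_2W\big),\qquad Z=\omega_1N+\omega_2\beta+\omega_3J,$$
*where*
$$\beta=-\frac1{4(1-\rho)}H^{-1}\nabla\big(\operatorname{Tr}\nabla^2\ell\big)(\theta^*).$$
*Moreover, $\mathbb P(Z=0)=0$, so the rate is exact.*

Away from the phase boundaries, exactly one of the three terms survives.

| Phase | Range of $\rho$ | Order of $\bar\theta_n-\theta^*$ | Limit $Z$ |
|---|---|---|---|
| I | $\rho>\max\{\frac12,\,2-\alpha\}$ | $n^{-1/2}$ | $N(0,H^{-1})$ |
| II | $\frac2{2\alpha+1}<\rho<2-\alpha$ | $n^{\frac{2-\rho}{2\alpha}-1}$ | $H^{-1}L$, which is $\alpha$-stable |
| III | $\rho<\min\{\frac2{2\alpha+1},\,2-\alpha\}$ | $n^{\frac{2-\rho}{\alpha}-\rho-1}$ | $\sum_jt_j^{-\rho}\Psi_\infty(y_j)$, which is $\frac\alpha2$-stable |
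| IV | $2-\alpha<\rho<\frac12$ | $n^{-\rho}$ | the constant $\beta\neq0$ |

In phase I the covariance is the inverse Fisher information. Since $2-\alpha<1/\alpha$, this phase contains the whole range $\rho>1/\alpha$ considered by Blanchet et al. (2026). Stable limits appear only with larger steps. For example, $\rho=0.6$ gives phase I for $\alpha>7/5$, phase II for $7/6<\alpha<7/5$, and phase III for $\alpha<7/6$.

Comparing the exponent in phase III with Theorem 1 gives the following.

**Corollary 1.** *Let Assumption 1 hold. If $\rho<(4-2\alpha)/(2+\alpha)$, then $|\bar\theta_n-\theta^*|/|\theta_n-\theta^*|\overset p\to\infty$. If $\rho<(2-\alpha)/(1+\alpha)$, then $|\bar\theta_n|\overset p\to\infty$, although $\theta_n\overset p\to\theta^*$.*

The first range includes values $\rho>1/2$ when $\alpha<6/5$.

## 3 Self-normalized subsampling inference

We recall the procedure of Blanchet et al. (2026). Fix a seminorm $\varphi$, a level $\delta\in(0,1)$ and an exponent $r\in(0,1)$. Run $\lfloor n/m_n\rfloor$ mutually independent auxiliary trajectories of length $m_n=\lfloor n^r\rfloor$ from $\theta_0$. They may reuse disjoint blocks of the main data. With their averages $\bar\theta^{(b)}$ and second-moment matrices $\Sigma^{(b)}$, form
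$$T_n(\theta)=\frac{\sqrt n\,\varphi(\bar\theta_n-\theta)}{\sqrt{\operatorname{Tr}\Sigma_n}},\qquad T^{(b)}=\frac{\sqrt{m_n}\,\varphi(\bar\theta^{(b)}-\bar\theta_n)}{\sqrt{\operatorname{Tr}\Sigma^{(b)}}}.$$
Let $\hat q$ be the empirical $(1-\delta)$-quantile of the $T^{(b)}$. The confidence region is $\widehat{\mathcal R}_n=\{\theta:T_n(\theta)\le\hat q\}$.

**Theorem 3.** *Let Assumption 1 hold. Let $\varphi$ be a norm, or more generally a seminorm with $\mathbb P(\varphi(Z)=0)=0$. Then*
$$\lim_{n\to\infty}\mathbb P(\theta^*\in\widehat{\mathcal R}_n)=\begin{cases}1-\delta,&\rho>\rho_*,\\0,&\rho<\rho_*,\end{cases}\qquad\text{where }\ \rho_*=\max\Big\{\frac12,\frac2{2\alpha+1}\Big\}.$$

In phase II, a large gradient enters both $n\bar\theta_n$ and $\sqrt{n\operatorname{Tr}\Sigma_n}$ linearly, so its scale cancels. In phase III, it enters the first quadratically and the second linearly. The statistic then grows with $n$, and shorter trajectories underestimate it.

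**Remark 1.** At $\rho=\rho_*$, the same proof gives exact coverage provided the limit of $T_n(\theta^*)$ has no atoms. This holds for $\alpha\ge3/2$, because then $\omega_1>0$. We do not verify it on this line for $\alpha<3/2$.

## 4 Application to two covariate designs

### 4.1 Spherical covariates

Put $v^*=\theta^*/|\theta^*|$, $c_1=\frac12\mathbb E|X^\top v^*|$ and $c_2=\frac12\mathbb E[X^\top v^*\tanh(X^\top\theta^*/2)]$. Then $0<c_2<c_1$.

**Proposition 2.** *If Assumption 1 holds and $X$ is spherically symmetric, then*
$$\Psi_\infty(y)=\frac{2c_1}{4c_1^2-c_2^2}|y|\,y+\frac{c_2}{4(c_1^2-c_2^2)}|y|^2v^*,\qquad y\in\Pi .$$

Every excursion therefore moves the average outward along $\theta^*$. In phase III, $|\bar\theta_n|>|\theta^*|$ with probability tending to one.

### 4.2 Independent Pareto coordinates

The designs simulated by Blanchet et al. (2026) put their large values near the coordinate axes and do not satisfy Assumption 1. A large covariate can lie near $\Pi$ only if two coordinates are large together, which is much rarer.

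**Assumption 2.** The coordinates of $X$ are independent, with densities $f_i(x)\lesssim(1+|x|)^{-1-\alpha}$ for some $\alpha\in(1,2)$. No coordinate of $\theta^*$ is zero.

This covers equal and unequal tail indices, and almost every draw of a Gaussian $\theta^*$.

**Theorem 4.** *Let Assumption 2 hold and let $\rho\in(1/2,1)$. Then $\sqrt n(\bar\theta_n-\theta^*)\overset d\to N(0,H^{-1})$ and $\Sigma_n\overset p\to H$. For every nonzero seminorm $\varphi$, $\mathbb P(\theta^*\in\widehat{\mathcal R}_n)\to1-\delta$.*

The procedure is thus valid for these designs, and its asymptotic regime there is the Gaussian one.

## 5 Conclusion

In logistic regression with heavy-tailed covariates, the noise at the optimum does not determine the limit law of averaged SGD. The Gaussian fluctuations of the iterate expose it to rare large gradients, and the learning rate decides how much they affect the average. Two extensions remain open.

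**Penalties and misspecification.** Either can make the gradient heavy-tailed at the target itself. A penalty that vanishes with $n$ may connect our limits with the usual stable ones.

**Finite samples.** Our results are asymptotic for fixed $\theta^*$. Under Assumption 2, the Gaussian regime may set in late when a coordinate of $\theta^*$ is small.

---

# Supplementary Material

## A Proofs for Section 2

Fix $1<p<q<\alpha$. Let $\mathcal F_k$ be generated by $\xi_1,\dots,\xi_k$, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. Put $e_k=\theta_k-\theta^*$ and $z_k=e_{k-1}/\sqrt{\eta_k}$. Define
$$\Delta(e)=\sigma(X^\top(\theta^*+e))-\sigma(X^\top\theta^*),\qquad D(e)=\Delta(e)X,$$
$$w(e)=|e|\wedge1,\qquad Q(e)=e^\top\nabla\ell(\theta^*+e),\qquad R(e)=e-H^{-1}\nabla\ell(\theta^*+e).$$
Let $w_k,Q_k,R_k$ be the values at $e_{k-1}$, and let $S_n=\sum_kQ_k$. We decompose the $k$th gradient as
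$$g_k=\zeta_k+D_k,\qquad\zeta_k=g(\theta^*,\xi_k),$$
and put $\widetilde D_k=D_k-\nabla\ell(\theta_{k-1})$. Given $\mathcal F_{k-1}$, the vector $D_k$ has the law of $D(e)$ at $e=e_{k-1}$. Both $\zeta_k$ and $\widetilde D_k$ are martingale differences. We often use
$$0\le\eta_{k+1}^{-1}-\eta_k^{-1}\le(k\eta_k)^{-1}.\tag{A.1}$$
The standard tools, Lemmas S10–S14, are stated in Section C.

### A.1 Population estimates and proof of Proposition 1

**Lemma S1.** *Under Assumption 1:*

*(a) $\mathbb E\zeta_1\zeta_1^\top=H\succ0$, $Q(e)\asymp|e|w(e)$ and $|R(e)|\lesssim Q(e)$. For each $s\in[1,\alpha)$, $\mathbb E|D(e)|^s\lesssim w(e)$.*

*(b) $\mathbb E[|D(e)|^2\wedge b|D(e)|]\lesssim w(e)b^{2-\alpha}$ for all $b>0$.*

*(c) $\ell$ is $C^3$ near $\theta^*$, and $\beta\ne0$.*

*Proof.* Let $|\theta|\ge|\theta^*|/2$ and $x\ge0$. Integrating separately along $\theta$ and over $\theta^\perp$ gives
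$$\mathbb E[\sigma'(X^\top\theta)|X|;|X|>x]\lesssim\int_{\mathbb R}\sigma'(s|\theta|)\,ds\int_{\theta^\perp}(1+|y|\vee x)^{1-d-\alpha}dy\lesssim(1+x)^{-\alpha}.\tag{A.2}$$
Since $|\Delta(e)|\le|e||X|\int_0^1\sigma'(X^\top(\theta^*+te))\,dt$, for $|e|\le|\theta^*|/2$ we obtain
$$\mathbb E[|\Delta(e)|;|X|>x]\lesssim w(e)(1+x)^{-\alpha}.$$
For larger $e$ this follows from $|\Delta|\le1$. Now $|D|^s\le|\Delta||X|^s$ and $|D|^2\wedge b|D|\le|\Delta|(|X|^2\wedge b|X|)$. Integrating over $x$ proves both moment bounds.

By (A.2), $H(\theta)=\mathbb E[\sigma'(X^\top\theta)XX^\top]$ is bounded near $\theta^*$. The matrix $A_\theta=I_d+\theta^*(\theta^*-\theta)^\top/(\theta^\top\theta^*)$ satisfies $A_\theta^\top\theta=\theta^*$. A change of variables gives
$$H(\theta)=|\det A_\theta|\,A_\theta\left(\int\sigma'(x^\top\theta^*)xx^\top f(A_\theta x)\,dx\right)A_\theta^\top .$$
Near $\theta^*$, the $\theta$-derivative of $f(A_\theta x)$ is $O((1+|x|)^{-d-\alpha})$. The calculation in (A.2) then justifies differentiation under the integral, so $H(\cdot)$ is $C^1$. Fubini's theorem identifies it with $\nabla^2\ell$. It is positive definite because $X$ has a density. Also $\operatorname{Var}(Y\mid X)=\sigma'(X^\top\theta^*)$, which gives $\mathbb E\zeta_1\zeta_1^\top=H$.

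For small $e$, the bounds on $Q$ and $R$ follow from Taylor's formula. For the remaining $e$, use $|\nabla\ell|\le\mathbb E|X|$ and the monotonicity of $t\mapsto e^\top\nabla\ell(\theta^*+te)$.

Finally, the integrand of $\operatorname{Tr}H(s\theta^*)=\mathbb E[\sigma'(sX^\top\theta^*)|X|^2]$ almost surely has a strictly negative derivative in $s>0$. By Fatou's lemma, the derivative of the expectation at $s=1$ is negative. Thus $\theta^{*\top}H\beta>0$. ∎

The first assertion of Proposition 1 is in part (a). For the second, choose $y\in\Pi$ with $y^\top\theta>0$. By Assumption 1, there is an open cone around $y$ on which $x^\top\theta>0$ and, for large $|x|$, $f(x)\gtrsim|x|^{-d-\alpha}$. On the part where $x^\top\theta^*<0$, the label $Y=0$ has conditional probability at least $1/2$, and it gives $|g(\theta,\xi)|\ge|x|/2$. Hence the second moment is infinite. ∎

Sections A.2–A.4 use only part (a) of Lemma S1.

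### A.2 Drift estimates

Let $V_k=(\eta_{k+1}+|e_k|^2)^{1/2}$.

**Lemma S2.** *There are $c_0,C>0$ such that, for all large $k$,*
$$\mathbb E_{k-1}V_k^p\le V_{k-1}^p\Big(1-\frac{c_0\eta_k}{V_{k-1}\vee1}\Big)+C\eta_k^{1+p/2}.$$

*Proof.* Write $\eta=\eta_k\le1$, $e=e_{k-1}$, $V=V_{k-1}$ and $F(x)=(\eta+|x|^2)^{p/2}$. Then $V_k^p\le F(e-\eta g_k)$, and
$$F(e+h)-F(e)-pV^{p-2}e^\top h\lesssim M(h):=V^{p-2}|h|^2\wedge|h|^p.$$
Indeed, for $|h|\le V/2$ the Hessian of $F$ is $O(V^{p-2})$ on the segment. For $|h|>V/2$, every term on the left is $O(|h|^p)$.

We have $M(h+h')\le4M(h)+4M(h')$ and $M(h)\le V^{p-q}|h|^q$. Since $V\ge\sqrt\eta$,
$$\mathbb E_{k-1}M(\eta g_k)\lesssim\eta^2V^{p-2}+\eta^qV^{p-q}w(e)\le\eta^{1+p/2}+\eta^{(q-1)/2}\frac{\eta V^p}{V\vee1}.$$
The linear term has conditional mean $-p\eta V^{p-2}Q(e)$. Because $Q(e)+\eta\gtrsim V^2/(V\vee1)$, this is at most $-2c_0\eta V^p/(V\vee1)+p\eta^{1+p/2}$ for some $c_0>0$. The result follows as $\eta^{(q-1)/2}\to0$. ∎

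**Lemma S3.**

*(a) $V_n^p=O(n\eta_n)$ almost surely.*

*(b) $\sum_kw_k^p=O_p(n\eta_n^{p/2})$. For each $\gamma\ge0$, $\sum_kk^{-\gamma}w_k=O_p(\sum_kk^{-\gamma}\sqrt{\eta_k})$.*

*(c) $V_n=O_p(\sqrt{\eta_n})$.*

*Proof.* (a) Apply Lemma S11 to $V_k^p/(k\eta_k)$. The error terms $C\eta_k^{p/2}/k$ are summable.

(b) For large $m$, let $N_m=\inf\{k\ge m:V_k\vee1>c_0k\eta_k/2\}$. By (a), $\mathbb P(N_m=\infty)\to1$ as $m\to\infty$. Put $v_k=\eta_k^{-1}\mathbb E[V_k^p;N_m>k]$. For $k>m$, Lemma S2 and (A.1) give
$$v_k\le v_{k-1}-\frac{c_0}2\mathbb E\Big[\frac{V_{k-1}^p}{V_{k-1}\vee1};N_m>k-1\Big]+C\eta_k^{p/2}.$$
The ratio inside the expectation is at least $w_k^p$. Summing yields
$$\sum_k\mathbb E[w_k^p;N_m=\infty]\le C_mn\eta_n^{p/2}.$$
By Hölder's inequality, $\sum_k\mathbb E[w_k;N_m=\infty]\le C'_mn\sqrt{\eta_n}\le C'_m\sum_k\sqrt{\eta_k}$ for every $n$. Summation by parts inserts the decreasing weights $k^{-\gamma}$. Now apply Markov's inequality and let $m\to\infty$.

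(c) Let $\eta=\eta_n$ and $m=\lfloor n/2\rfloor$. For $K>0$, define backward in time
$$b_n=K\sqrt\eta,\qquad b_{k-1}=b_k+(c_0/p)\,\eta\,(b_k\wedge1).$$
Bernoulli's inequality gives $(b_k/b_{k-1})^p\ge1-c_0\eta/(b_{k-1}\vee1)$. Hence $U_k=1\wedge(V_k/b_k)^p$ satisfies
$$\mathbb E_{k-1}U_k\le U_{k-1}+C\eta^{1+p/2}b_k^{-p},\qquad m<k\le n.$$
This follows from Lemma S2 if $V_{k-1}<b_{k-1}$, and it is trivial otherwise.

As $k$ decreases, $b_k$ grows geometrically for $O(\eta^{-1}\log\eta^{-1})=o(n)$ steps until it exceeds one. It then grows linearly. Thus $\sum_{k=m}^n\eta b_k^{-p}\lesssim(K\sqrt\eta)^{-p}+1$ and $b_m\gtrsim n\eta$. By (a), $\mathbb EU_m\to0$. Therefore $\limsup_n\mathbb P(V_n\ge K\sqrt{\eta_n})\lesssim K^{-p}$. ∎

### A.3 Proof of Theorem 1

Fix $T>0$. Put $m=n-\lfloor T/\eta_n\rfloor$ and $P_k=\prod_{i=k+1}^n(I_d-\eta_iH)$. On $[m,n]$, $\eta_k/\eta_n\to1$ uniformly. Iterating the recursion gives
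$$e_n=P_me_m-\sum_{k=m+1}^n\eta_kP_k(\zeta_k+\widetilde D_k-HR_k).$$
Lemmas S2, S3(c) and S11 show that $\max_{m\le k\le n}|e_k|=O_p(\sqrt{\eta_n})$. The terms with $R_k$ therefore sum to $O_p(\eta_n)$. By Lemmas S1(a) and S10, the terms with $\widetilde D_k$ sum to $O_p(\eta_n^{1-1/(2p)})=o_p(\sqrt{\eta_n})$. Lindeberg's theorem gives
$$G_{n,T}:=-\eta_n^{-1/2}\sum_{k=m+1}^n\eta_kP_k\zeta_k\overset d\to N\Big(0,\int_0^Te^{-sH}He^{-sH}ds\Big)=N\Big(0,\frac{I_d-e^{-2TH}}2\Big).$$
Since $P_m\to e^{-TH}$, Lemma S3(c) yields
$$\lim_{T\to\infty}\limsup_n\mathbb E\big[|\eta_n^{-1/2}e_n-G_{n,T}|\wedge1\big]=0.\tag{A.3}$$
This proves the theorem. ∎

**Lemma S4.** *If $\psi$ is bounded, measurable and almost everywhere continuous on $[0,1]\times\mathbb R^d$, then*
$$n^{-1}\sum_k\psi(k/n,z_k)\overset p\to\int_0^1\mathbb E\psi(t,G)\,dt.$$

*Proof.* This is weak convergence in probability of an empirical measure, so it suffices to treat bounded Lipschitz $\psi$. By (A.3), we may replace $z_k$ with $G_{k-1,T}$ and let $T\to\infty$ afterwards. These vectors are independent when their indices differ by more than $T/\eta_n=o(n)$. The variance of the average therefore tends to zero, and its mean converges by the Gaussian limit above. ∎

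### A.4 An energy inequality

**Lemma S5.**

*(a) Almost surely, $2S_n\le(1+o(1))\sum_k\eta_k|g_k|^2+o(n\eta_n)$.*

*(b) $n(\bar\theta_n-\theta^*)=-H^{-1}\sum_k(\zeta_k+\widetilde D_k)+\sum_kR_k+o_p(\sqrt n+S_n)$.*

*Proof.* (a) Sum the identity $2e_{k-1}^\top g_k=(|e_{k-1}|^2-|e_k|^2)/\eta_k+\eta_k|g_k|^2$ and use (A.1):
$$2S_n+2\sum_ke_{k-1}^\top(\zeta_k+\widetilde D_k)\le\frac{|e_0|^2}{\eta_1}+\sum_{k=1}^{n-1}\frac{|e_k|^2}{k\eta_k}+\sum_k\eta_k|g_k|^2 .$$
Since $|e|^2\lesssim(|e|\vee1)Q(e)$, Lemma S3(a) shows that the middle term on the right is $o(S_n)+O(1)$.

The sequence $B_k=S_k+k\eta_k$ is predictable and increases to infinity. Almost surely, $|e_{k-1}|\vee1=O(B_k^{1/p})$. Hence
$$\frac{\mathbb E_{k-1}|e_{k-1}^\top\zeta_k|^2}{B_k^2}=O\Big(\frac{Q_k}{B_k^{2-1/p}}\Big),\qquad\frac{\mathbb E_{k-1}|e_{k-1}^\top\widetilde D_k|^p}{B_k^p}=O\Big(\frac{Q_k}{B_k^{p-1+1/p}}\Big).$$
Both exponents exceed one and $Q_k\le B_k-B_{k-1}$, so both series converge. By Lemma S12, the martingale on the left is $o(B_n)$. Rearranging proves (a).

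(b) We have $e_{k-1}=H^{-1}(g_k-\zeta_k-\widetilde D_k)+R_k$ and $n(\bar\theta_n-\theta^*)=\sum_ke_{k-1}+O_p(1)$. Summation by parts gives
$$\Big|\sum_kg_k\Big|\le\frac{|e_0|}{\eta_1}+\frac{|e_n|}{\eta_n}+\sum_{k=1}^{n-1}\frac{|e_k|}{k\eta_k}.$$
By $|e|\lesssim w(e)+Q(e)$ and Lemma S3(b,c), the right side is $O_p(n^{\rho/2})+o(S_n)$. ∎

### A.5 The large gradients

Lemmas S1(b) and S3(b) give, uniformly in $b>0$,
$$\sum_k\mathbb E_{k-1}\big[|D_k|^2\wedge b|D_k|\big]=b^{2-\alpha}O_p(a_n^\alpha).\tag{A.4}$$
Note also that $h_n\asymp a_n\vee\eta_na_n^2$ and $\kappa_n\asymp s_n\vee\eta_ns_n^2$. In particular, $\omega_3>0$ exactly when $a_n\gtrsim\sqrt n$, that is, when $\rho\le2-\alpha$.

**Lemma S6.**

*(a) $\sum_k\widetilde D_k=O_p(a_n)$ and $\sum_k|D_k|^2=O_p(a_n^2)$.*

*(b) $\sum_k\eta_k|D_k|^2=O_p(\eta_na_n^2)+o_p(a_n)$. Uniformly in $\varepsilon>0$,*
$$\sum_k\eta_k|D_k|^2\mathbf 1(|D_k|\le\varepsilon a_n)=\varepsilon^{2-\alpha}O_p(\kappa_n).$$

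*(c) $n\Sigma_n=nH+\sum_kD_kD_k^\top+o_p(n)$, and*
$$2S_n\le\frac{n\eta_n}{1-\rho}\operatorname{Tr}H+\sum_k\eta_k|D_k|^2+o_p(\kappa_n)=O_p(\kappa_n).\tag{A.5}$$

*Proof.* (a) Split according to whether $|D_k|\le a_n$. Apply (A.4) and Lemma S10, with exponent two for the small terms and exponent one for the large terms. The sum of squares of the large terms is at most the square of the sum of their norms.

(b) By Lemmas S1(b), S3(b) and S10, the truncated sum is
$$(\varepsilon a_n)^{2-\alpha}O_p\Big(\sum_k\eta_k^{3/2}\Big)=\varepsilon^{2-\alpha}O_p\big(\eta_na_n^2+a_n^{2-\alpha}\log n\big).$$
Here $a_n^{2-\alpha}\log n=o(a_n)$. Since $\max_k|D_k|=O_p(a_n)$ by (a), taking $\varepsilon$ large bounds the full sum.

(c) The function $e\mapsto2\mathbb E[\sigma'(X^\top\theta^*)|X|^2|\Delta(e)|]$ is bounded and tends to zero as $e\to0$. Its value at $e_{k-1}$ is $\mathbb E_{k-1}[|\zeta_k||D_k|]$. Thus $\mathbb E[|\zeta_k||D_k|]\to0$. Expand $g_k=\zeta_k+D_k$, apply the law of large numbers to $\zeta_k\zeta_k^\top$, and use Lemma S5(a) with (b). ∎

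Put $y_{nk}=-D_k/a_n$. Convergence of point processes is tested on bounded continuous functions $F(t,y)$ that vanish for small $|y|$.

**Lemma S7.** *Suppose $\rho\le2-\alpha$. Then*
$$\Big(-\frac{H^{-1}}{\sqrt n}\sum_k\zeta_k,\ \sum_k\delta_{(k/n,y_{nk})},\ -\frac1{a_n}\sum_k\widetilde D_k,\ \sum_ky_{nk}y_{nk}^\top\Big)\overset d\to\Big(N,\ \sum_j\delta_{(t_j,y_j)},\ L,\ W\Big).$$
*For each $\varepsilon>0$, we also have $\max_k|z_k|\mathbf 1(|y_{nk}|>\varepsilon)=O_p(1)$.*

*Proof.* **Step 1: one gradient.** Let $F$ be continuous, with $|F(t,y)|\lesssim|y|\mathbf 1(|y|>\varepsilon)$. Suppose that $b\to0$, $ab\to\infty$ and $(t',z')\to(t,z)$. We claim that
$$\frac{a^\alpha}b\,\mathbb EF\Big(t',-\frac{D(bz')}a\Big)\to\Lambda(t,z):=\int_\Pi F(t,y)(-y^\top z)_+\frac{f_\infty(y)+f_\infty(-y)}{|\theta^*|}\,dy.\tag{A.6}$$

Write the covariate as $x=a(y+bs\theta^*/|\theta^*|^2)$, with $y\in\Pi$ and $s\in\mathbb R$. Then
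$$dx=\frac{a^db}{|\theta^*|}\,dy\,ds,\qquad x^\top\theta^*=abs,\qquad x^\top(\theta^*+bz')=ab\{(1+o(1))s+y^\top z'\}.$$
The bound on $\nabla f$ gives $a^{d+\alpha}f(x)\to f_\infty(y)$. For almost every $(y,s)$,
$$\Delta\to\mathbf 1(s+y^\top z>0)-\mathbf 1(s>0).$$
This limit equals $\operatorname{sgn}(y^\top z)$ on an $s$-interval of length $|y^\top z|$ and vanishes elsewhere. Integrating it gives $\Lambda(t,z)$.

To justify the limit, suppose $|z'|\le K$. When $|s|>4K|y|$, the two arguments of $\sigma$ have the same sign and modulus at least $|s|$, once $b$ is small and $ab$ is large. The integrand is therefore bounded by a multiple of
$$\big\{\mathbf 1(|s|\le4K|y|)+e^{-|s|}\big\}(|y|\vee\varepsilon)^{1-d-\alpha}.$$
This is integrable on $\Pi\times\mathbb R$ because $\alpha>1$, which proves (A.6). As the approaching sequence was arbitrary, the convergence is locally uniform in $(t,z)$ and $\Lambda$ is continuous.

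**Step 2: the conditional intensity.** Lemma S1(b) gives
$$\mathbb E_{k-1}[|y_{nk}|;|y_{nk}|>\varepsilon]\le C_\varepsilon w_ka_n^{-\alpha}.\tag{A.7}$$
If $|z_k|>K$ and $n$ is large, then $w_k\le w_k^p(K\sqrt{\eta_n})^{1-p}$. By Lemma S3(b),
$$a_n^{-\alpha}\sum_kw_k\mathbf 1(k\le\tau n\text{ or }|z_k|>K)=\tau^{1-\rho/2}O_p(1)+K^{1-p}O_p(1),\tag{A.8}$$
with $O_p(1)$ bounds that do not depend on $\tau\in(0,1)$ or $K$. Together with (A.7) and Lemma S10, this proves the last assertion of the lemma.

For the other indices, apply (A.6) with $a=a_n$ and $b=\sqrt{\eta_k}$. This is allowed because $a_n\sqrt{\eta_k}\gtrsim\sqrt{n\eta_n}\to\infty$. Uniformly over these indices,
$$\mathbb E_{k-1}F(k/n,y_{nk})=n^{-1}(k/n)^{-\rho/2}\{\Lambda(k/n,z_k)+o(1)\}.$$
Apply Lemma S4, and then let $\tau\to0$ and $K\to\infty$. Since $\mathbb E(-y^\top G)_+=|y|/(2\sqrt\pi)$, we obtain
$$\sum_k\mathbb E_{k-1}F(k/n,y_{nk})\overset p\to\int F\,d\mu.\tag{A.9}$$

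**Step 3: joint convergence.** Take $F$ real and bounded, and fix $v\in\mathbb R^d$. Set
$$A_k=e^{iv^\top\zeta_k/\sqrt n}-1,\qquad A_k'=e^{iF(k/n,y_{nk})}-1.$$
Then $\sum_k\mathbb EA_k\to-v^\top Hv/2$, and (A.9) gives $\sum_k\mathbb E_{k-1}A'_k\overset p\to\int(e^{iF}-1)\,d\mu$. For every $\gamma>0$,
$$\sum_k\mathbb E_{k-1}|A_kA_k'|\le\gamma|v|\sum_k\mathbb E_{k-1}|A'_k|+4n\mathbb P(|\zeta_1|>\gamma\sqrt n)=\gamma O_p(1)+o(1).$$
The terms $\mathbb E_{k-1}[(1+A_k)(1+A_k')]-1$ tend to zero uniformly, and the sum of their moduli is $O_p(1)$. Hence
$$\prod_{k=1}^n\mathbb E_{k-1}[(1+A_k)(1+A_k')]\overset p\to\exp\Big(-\frac12v^\top Hv+\int(e^{iF}-1)\,d\mu\Big).$$
By Lemma S13, the first two components converge jointly to independent limits.

For the last two components, choose a continuous radial function $\phi_\varepsilon$ with values in $[0,1]$, equal to zero for $|y|\le\varepsilon$ and to one for $|y|\ge2\varepsilon$. By (A.9) and the symmetry of $\nu$, we have $\sum_k\mathbb E_{k-1}[y_{nk}\phi_\varepsilon(y_{nk})]\overset p\to0$. Then (A.4) and Lemma S10 give
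$$-\frac1{a_n}\sum_k\widetilde D_k=\sum_ky_{nk}\phi_\varepsilon(y_{nk})+\varepsilon^{1-\alpha/2}O_p(1)+o_p(1),$$
$$\sum_k|y_{nk}|^2(1-\phi_\varepsilon(y_{nk}))=\varepsilon^{2-\alpha}O_p(1).$$
Apply the continuous mapping theorem to the truncated sums and let $\varepsilon\to0$. ∎

### A.6 The excursions

For $\lambda\in(0,\infty]$, put $\Phi_\lambda(x)=\Psi_\lambda(x)-\lambda^{-1}H^{-1}x$.

**Lemma S8.** *For $\lambda\in(0,\infty]$, the flow of $\ell_\lambda$ tends to zero exponentially, uniformly over bounded sets of starting points. The function $\Phi_\lambda$ is continuous, $|\Phi_\lambda(x)|\lesssim|x|^2$, and*
$$J=\lambda^{-1}H^{-1}L+\sum_jt_j^\rho\,\Phi_\lambda(t_j^{-\rho}y_j),\tag{A.10}$$
*where the series converges absolutely. For every $\lambda\in[0,\infty]$, the law of $J$ has no atoms.*

*Proof.* For finite $\lambda$,
$$-\tfrac12(|x|^2)'=Q(\lambda x)/\lambda\gtrsim|x|(\lambda|x|\wedge1).$$
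For $\lambda=\infty$, convexity gives $-\frac12(|x|^2)'\ge\ell_\infty(x)\gtrsim|x|$, since $\ell_\infty$ is positive on the unit sphere. These inequalities give the decay. With Lemma S14(a), they also give continuity of $\Psi_\lambda$.

For $\lambda=\infty$, integrating the last inequality gives the quadratic bound. For finite $\lambda$, use $\Phi_\lambda(x_0)=\lambda^{-1}\int_0^\infty R(\lambda x(u))\,du$ and $|R|\lesssim Q$. When $\lambda>0$ we have $\rho<2/3$, so $\int_0^1t^{-3\rho/2}dt<\infty$ and $\sum_jt_j^{-\rho}|y_j|^2<\infty$ almost surely. This proves (A.10).

The vector $J$ is infinitely divisible. Its Lévy measure is the image of $\mu$ under the map defining its summands, with the origin removed. By Lemma S14(b), it suffices to show that this measure is infinite. That is clear for $\lambda=0$. For $0<\lambda<\infty$, it holds because $\Psi_\lambda(x)\neq0$ for small $x\ne0$. For $\lambda=\infty$, continuity and homogeneity reduce the task to finding one $y\in\Pi$ with $\Psi_\infty(y)\ne0$.

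Let $y$ minimize $\ell_\infty$ over the unit vectors of $\Pi$, and start the flow at $y$. Because $X$ has a density, $\ell_\infty$ is $C^1$ away from zero. Until the flow reaches zero, its direction $v=x/|x|$ satisfies
$$v'=-|x|^{-1}(I_d-vv^\top)\nabla\ell_\infty(v),\qquad\frac d{du}\ell_\infty(v)=-|x||v'|^2.$$
If $v(u)\in\Pi$, minimality of $y$ therefore forces $v=y$ on $[0,u]$. There are two cases. The flow may stay on the ray through $y$, and then $\Psi_\infty(y)$ is a positive multiple of $y$. Otherwise it leaves $\Pi$ and stays on one side until it reaches zero, and then $\theta^{*\top}\Psi_\infty(y)\neq0$. ∎

Now suppose $\rho\le2-\alpha$ and $\lambda>0$. Fix $\varepsilon,K>0$, and let $\mathcal K=\{k\le n:|y_{nk}|>\varepsilon\}$. For $k\in\mathcal K$, write $t=k/n$ and define the window
$$I_k=\{k+1,\dots,k+\lfloor Ka_nt^\rho\rfloor\}.$$
Let $x(\cdot)$ be the flow of $\ell_\lambda$ started at $t^{-\rho}y_{nk}$.

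**Lemma S9.** *With probability tending to one, the windows are disjoint subsets of $\{1,\dots,n\}$. Uniformly in $k\in\mathcal K$,*
$$\frac1{\eta_na_n^2}\sum_{j\in I_k}R_j=t^\rho\{\Phi_\lambda(x(0))-\Phi_\lambda(x(K))\}+o_p(1),$$
$$\frac2{\eta_na_n^2}\sum_{j\in I_k}Q_j=t^\rho\{|x(0)|^2-|x(K)|^2\}+o_p(1).$$

*Proof.* By Lemma S7, outside an event of arbitrarily small limiting probability:

- the size of $\mathcal K$ is bounded;
- its rescaled times are separated from $0$, from $1$ and from each other;
- $|y_{nk}|+|z_k|$ is bounded on $\mathcal K$.

Since $a_n=o(n)$, the first assertion follows. For the others, it suffices to treat the $i$th element $k$ of $\mathcal K$, which is a stopping time. We may work on the $\mathcal F_k$-event that $1/t+|y_{nk}|+|z_k|$ is at most a fixed constant.

Put $x_j=e_j/\lambda_n$ and $\gamma_j=\eta_j/\lambda_n$. Uniformly on $I_k$, $\gamma_j=(1+o(1))t^{-\rho}/a_n$. Since $\max_{j\le n}|\zeta_j|=o_p(\sqrt n)=o_p(a_n)$, we have $x_k=x(0)+o_p(1)$. The recursion becomes
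$$x_j=x_{j-1}-\gamma_j\nabla\ell_{\lambda_n}(x_{j-1})-\gamma_j(\zeta_j+\widetilde D_j).$$
The conditional $p$th moments of $\zeta_j+\widetilde D_j$ are uniformly bounded. By Lemma S10, the partial sums of the last term over $I_k$ are uniformly $O_p(a_n^{1/p-1})=o_p(1)$.

Let $u_j=\gamma_{k+1}+\dots+\gamma_j$, so the window ends at time $K+o(1)$. Define $\hat x(u)=x_{j-1}$ on $[u_{j-1},u_j)$, and
$$\tilde x(u)=x(0)-\int_0^u\nabla\ell_{\lambda_n}(\hat x(s))\,ds.$$
All the functions $\ell_{\lambda_n}$ and $\ell_\lambda$ are Lipschitz with constant $\mathbb E|X|$. Hence $\sup|\tilde x-\hat x|=o_p(1)$. The subgradient inequalities for $\ell_{\lambda_n}$ at $\hat x$ and for $\ell_\lambda$ at $x$ give
$$\frac12\frac d{du}|\tilde x-x|^2\le2\sup|\ell_{\lambda_n}-\ell_\lambda|+2\,\mathbb E|X|\;|\tilde x-\hat x|.$$
The supremum is zero for finite $\lambda$. For $\lambda=\infty$ it is $O(1/\lambda_n)$, because $0\le\log(1+e^s)-s_+\le\log2$. Consequently $\sup|\hat x-x|=o_p(1)$ over the window.

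Up to $o_p(1)$, the two normalized sums in the lemma are
$$t^\rho\int(\hat x+\lambda_n^{-1}H^{-1}\tilde x')\,du\qquad\text{and}\qquad-2t^\rho\int\hat x^\top\tilde x'\,du,$$
with integrals over the window. Replace $\hat x$ by $\tilde x$, integrate, and use $\int_0^Kx\,du=\Psi_\lambda(x(0))-\Psi_\lambda(x(K))$. ∎

### A.7 Proof of Theorem 2

By Lemma S5(b) and (A.5),
$$n(\bar\theta_n-\theta^*)=-H^{-1}\sum_k\zeta_k-H^{-1}\sum_k\widetilde D_k+\sum_kR_k+o_p(\kappa_n).\tag{A.11}$$
It remains to identify $\sum_kR_k$. We show that the Gaussian fluctuations and the excursions together exhaust the upper bound (A.5), so that all other indices are negligible.

Fix $\varepsilon,K>0$. If $\omega_3>0$ and $\lambda>0$, take $\mathcal K$ and the windows from Lemma S9. Otherwise let $\mathcal K$ be empty, and note that $\eta_na_n^2=o(\kappa_n)$. In either case, Lemma S6(b) gives
$$\kappa_n^{-1}\sum_{k\notin\mathcal K}\eta_k|D_k|^2=\varepsilon^{2-\alpha}O_p(1)+o_p(1).\tag{A.12}$$
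Divide the indices outside the windows into $\mathcal B$, where $|z_k|\le K$, and $\mathcal C$, where $|z_k|>K$.

When $|z_k|\le K$, Taylor's formula gives, uniformly as $k\to\infty$,
$$Q_k=\eta_k\{z_k^\top Hz_k+o(1)\},\qquad R_k=-\tfrac12\eta_k\{H^{-1}\nabla^3\ell(\theta^*)[z_k,z_k]+o(1)\}.$$
Among such indices, those with $k\le\tau n$ contribute $O(\tau^{1-\rho}n\eta_n)$. Those inside the windows contribute $o_p(n\eta_n)$, since the windows have total length $o_p(n)$. Lemma S4 therefore yields
$$\frac2{n\eta_n}\sum_{k\in\mathcal B}Q_k\overset p\to\frac{2\,\mathbb E[G^\top HG;|G|\le K]}{1-\rho},$$
$$\frac1{n\eta_n}\sum_{k\in\mathcal B}R_k\overset p\to-\frac{H^{-1}\mathbb E\big[\nabla^3\ell(\theta^*)[G,G];|G|\le K\big]}{2(1-\rho)}.$$
As $K\to\infty$, these limits tend to $\operatorname{Tr}H/(1-\rho)$ and $\beta$.

For $k\in\mathcal K$, we have $\eta_na_n^2t^\rho|x(0)|^2=\eta_k|D_k|^2$. Also $x(K)\to0$ as $K\to\infty$, uniformly over bounded starting points. By Lemma S9, the windows thus contribute $\sum_{k\in\mathcal K}\eta_k|D_k|^2$ to $2S_n$, with an error that is negligible relative to $\kappa_n$ as $n\to\infty$ and then $K\to\infty$.

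Subtract the contributions of $\mathcal B$ and of the windows from (A.5), and use (A.12). Since $Q_k\ge0$, for every $\gamma>0$,
$$\lim_{\varepsilon\to0}\limsup_{K\to\infty}\limsup_{n\to\infty}\mathbb P\Big(\sum_{k\in\mathcal C}Q_k>\gamma\kappa_n\Big)=0.$$
The same holds for $\sum_{k\in\mathcal C}|R_k|$, because $|R|\lesssim Q$. Combining the three sets of indices, we conclude that
$$\frac1{\kappa_n}\sum_kR_k-\omega_2\beta-\omega_3\sum_{k\in\mathcal K}(k/n)^\rho\,\Phi_\lambda\big((k/n)^{-\rho}y_{nk}\big)$$
tends to zero in probability as $n\to\infty$ and then $\varepsilon\to0$.

We now insert this in (A.11) and use Lemma S6(c) for $\Sigma_n$.

- If $\rho>2-\alpha$, then $\omega_3=\chi_2=0$. Lemma S6(a) and the ordinary central limit theorem give the result.
- If $\rho\le2-\alpha$ and $\lambda=0$, then $\mathcal K$ is empty and $a_n/\kappa_n\to\omega_3$. Lemma S7 gives the result.
- If $\rho\le2-\alpha$ and $\lambda>0$, then $a_n/\kappa_n\to\omega_3/\lambda$. The limiting point process has no point with $t=0$ or $|y|=\varepsilon$. The sum over $\mathcal K$ therefore converges jointly with the components of Lemma S7. Let $\varepsilon\to0$ and use (A.10).

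If $\omega_1>0$ or $\omega_3>0$, then $Z$ has no atoms, by independence and Lemma S8. Otherwise $Z=\beta\ne0$. ∎

## B Proofs for Sections 3 and 4

### B.1 Proof of Theorem 3

Write $T_n=T_n(\theta^*)$. By Theorem 2,
$$\frac{s_n}{\kappa_n}T_n\overset d\to T:=\frac{\varphi(Z)}{\sqrt{\operatorname{Tr}(\chi_1H+\chi_2W)}},$$
and $0<T<\infty$ almost surely. Let $\widetilde T^{(b)}$ be $T^{(b)}$ with $\bar\theta_n$ replaced by $\theta^*$. These variables are i.i.d. copies of $T_{m_n}$. The triangle inequality gives
$$|T^{(b)}-\widetilde T^{(b)}|\le T_n\Gamma^{(b)},\qquad\Gamma^{(b)}=\sqrt{\frac{m_n\operatorname{Tr}\Sigma_n}{n\operatorname{Tr}\Sigma^{(b)}}}=O_p\Big(\frac{s_n/n}{s_{m_n}/m_n}\Big)=o_p(1).\tag{B.1}$$
These bounds use only marginal laws, so the corresponding probability bounds are uniform in $b$.

**The case $\rho<\rho_*$.** Here $\kappa_n/s_n\asymp\eta_ns_n$ grows as a positive power of $n$. Thus $\widetilde T^{(b)}/T_n\overset p\to0$, and (B.1) gives $\sup_b\mathbb P(T^{(b)}>T_n/2)\to0$. By Markov's inequality, the fraction of such $b$ tends to zero in probability. Hence $\mathbb P(\hat q\le T_n/2<T_n)\to1$, and the coverage tends to zero.

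**The case $\rho>\rho_*$.** Here $\lambda=0$, $\omega_2=0$, and $\kappa_n=s_n$ for large $n$. We first show that $T$ has no atom at any $t>0$. If $\omega_1>0$, condition on the Poisson process. The claim follows because level sets of a nonzero seminorm are Lebesgue-null.

If $\omega_1=0$, then $T=\varphi(H^{-1}L)/\sqrt{\operatorname{Tr}W}$. Write the $d$ largest Poisson points as $r_iv_i$, with $|v_i|=1$. Condition on their directions and on all the other points. The vector $(r_1,\dots,r_d)$ then has a density. Since $\dim\Pi=d-1$, there is a nonzero $b\in\mathbb R^d$ with $\sum_ib_iv_i=0$. Along each line of radii parallel to $b$, the vector $L$ is constant and $\operatorname{Tr}W$ is a strictly convex quadratic. So $T=t$ at no more than two points of the line. Fubini's theorem proves the claim.

Let $F_T$ be the continuous distribution function of $T$. By Chebyshev's inequality, the empirical distribution function of the $\widetilde T^{(b)}$ converges pointwise in probability to $F_T$. By (B.1) and Markov's inequality, so does that of the $T^{(b)}$. Continuity of $F_T$ makes this convergence uniform, so $F_T(\hat q)\overset p\to1-\delta$. Since $F_T(T_n)$ converges to a uniform variable, $\mathbb P(T_n\le\hat q)\to1-\delta$. ∎

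### B.2 Proof of Proposition 2

Spherical symmetry and $\mathbb E[2Y-1\mid X]=\tanh(X^\top\theta^*/2)$ give $\ell_\infty(x)=c_1|x|-c_2x^\top v^*$. Until it reaches zero, the flow solves $x'=-c_1x/|x|+c_2v^*$. Write $x=x_\perp+x_\parallel v^*$ with $x_\perp\in\Pi$. Direct differentiation gives
$$\big((2c_1|x|+c_2x_\parallel)x_\perp\big)'=-(4c_1^2-c_2^2)x_\perp,$$
$$(c_1|x|+c_2x_\parallel)'=-(c_1^2-c_2^2),\qquad\tfrac12(|x|^2)'=-(c_1|x|-c_2x_\parallel).$$
Start at $y\in\Pi$. The first identity gives $\int x_\perp\,du=2c_1|y|y/(4c_1^2-c_2^2)$. The other two give
$$\int(c_1|x|+c_2x_\parallel)\,du=\frac{c_1^2|y|^2}{2(c_1^2-c_2^2)},\qquad\int(c_1|x|-c_2x_\parallel)\,du=\frac{|y|^2}2.$$
Subtracting yields $\int x_\parallel\,du=c_2|y|^2/\{4(c_1^2-c_2^2)\}$. ∎

### B.3 Proof of Theorem 4

Choose $\varepsilon_0>0$ so that all coordinates of $\theta$ are bounded away from zero when $|\theta-\theta^*|\le\varepsilon_0$. Fix such a $\theta$ and $x\ge1$. Suppose a coordinate $X^{(i)}$ has modulus at least $x$.

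For a small constant $c'>0$, if $|X^{(j)}|\le c'x$ for all $j\ne i$, then $|X^\top\theta|\ge c'x$ and $\sigma'(X^\top\theta)\le e^{-c'x}$. For each $j\neq i$, integrating first over $X^{(j)}$ gives
$$\mathbb E\big[\sigma'(X^\top\theta);|X^{(i)}|\ge x,\ |X^{(j)}|>c'x\big]\lesssim x^{-1-\alpha}\,\mathbb P(|X^{(i)}|\ge x)\lesssim x^{-1-2\alpha}.$$
Since $1+2\alpha>3$, summing over dyadic $x$ yields
$$\sup_{|\theta-\theta^*|\le\varepsilon_0}\mathbb E[\sigma'(X^\top\theta)(1+|X|^3)]<\infty.$$
As $|\sigma''|\le\sigma'$, the Hessian is Lipschitz on this ball. Also $\mathbb E[|\Delta(e)|(1+|X|^2)]\lesssim|e|$ for $|e|\le\varepsilon_0$. Together with $\mathbb E|X|^s<\infty$ for $s<\alpha$, these facts give Lemma S1(a) as before. Theorem 1 and Lemmas S2–S5 therefore hold under Assumption 2.

On $\{|e_{k-1}|\le\varepsilon_0\}$, we have $\mathbb E_{k-1}|e_k|^2\le|e_{k-1}|^2+C\eta_k^2$. Start at time $m$, stop on leaving this ball, and apply Lemma S11. For $\varepsilon<\varepsilon_0$,
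$$\mathbb P\Big(\sup_{k\ge m}|e_k|>\varepsilon\,\Big|\,\mathcal F_m\Big)\le\varepsilon^{-2}\Big(|e_m|^2+C\sum_{k>m}\eta_k^2\Big)\overset p\to0.$$
Thus $e_k\to0$ almost surely. The vectors $D_k\mathbf 1(|e_{k-1}|\le\varepsilon_0)$ eventually equal $D_k$, and their second moments tend to zero. It follows that
$$\sum_k\widetilde D_k=o_p(\sqrt n),\qquad\sum_k|D_k|^2=o_p(n),\qquad\sum_k\eta_k|g_k|^2=O_p(n\eta_n).$$
Lemma S5(a) gives $S_n=O_p(n\eta_n)=o_p(\sqrt n)$. Lemma S5(b) and the central limit theorem now give the Gaussian limit. The law of large numbers and the Cauchy–Schwarz inequality give $\Sigma_n\overset p\to H$. Coverage follows as in Section B.1, with $\kappa_n=s_n=\sqrt n$. ∎

## C Auxiliary lemmas

**Lemma S10 (Lenglart-type bounds).** *Let $U_k$ be adapted random vectors, let $s\in[1,2]$, and put $A=\sum_k\mathbb E_{k-1}|U_k|^s$. For $x,b>0$, each of*
$$\mathbb P\Big(\sum_k|U_k|^s>x\Big)\qquad\text{and}\qquad\mathbb P\Big(\max_j\Big|\sum_{k\le j}(U_k-\mathbb E_{k-1}U_k)\Big|^s>x\Big)$$
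*is at most $C_db/x+\mathbb P(A>b)$.*

To see this, stop just before the predictable sum exceeds $b$. Then use Markov's inequality for the first bound, and the Doob and von Bahr–Esseen inequalities for the second.

**Lemma S11 (supermartingale bounds).** *Let $U_k\ge0$ be adapted, with $\mathbb E_{k-1}U_k\le U_{k-1}+b_k$ for constants $b_k\ge0$. Then*
$$\mathbb P\Big(\max_{m\le k\le n}U_k>x\,\Big|\,\mathcal F_m\Big)\le x^{-1}\Big(U_m+\sum_{k=m+1}^nb_k\Big).$$
*If the $b_k$ are summable, then $U_k$ converges almost surely to a finite limit.*

**Lemma S12 (Hall and Heyde, 1980, Theorem 2.18).** *Let $U_k$ be martingale differences and let $s\in[1,2]$. Let $B_k>0$ be predictable and increase to infinity. Then $B_n^{-1}\sum_kU_k\to0$ almost surely on the event $\{\sum_{k\ge1}B_k^{-s}\mathbb E_{k-1}|U_k|^s<\infty\}$.*

**Lemma S13 (see Jakubowski, 1986).** *Let $U_{nk}$ be an adapted real array. If $\prod_{k=1}^n\mathbb E_{k-1}e^{iU_{nk}}$ converges in probability to a nonzero constant, then $\mathbb E\exp(i\sum_kU_{nk})$ converges to the same constant.*

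**Lemma S14.**

*(a) (Brézis, 1973, Theorem 3.1.) A finite convex function on $\mathbb R^d$ has a unique absolutely continuous gradient flow from each starting point. The distance between two such flows is nonincreasing.*

*(b) (Sato, 1999, Theorem 27.4.) An infinitely divisible law on $\mathbb R^d$ with infinite Lévy measure has no atoms.*
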